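\documentclass[twocolumn,english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Stability Proof for\\ Reflective Gain Space Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reflective Gain Space Search, introduced by Saha, Pasumarthy and Khatavkar for analog memristive hardware, controls an uncertain linear time varying plant by moving one feedback gain back and forth over an interval. Their theorem asserts stability when the plant varies at a bounded rate, every frozen plant admits a gain certified by one common quadratic Lyapunov function, and the scan is fast enough. We give a short, self-contained proof. It divides time at the reflections of the gain and uses the intermediate value theorem once. The argument also closes gaps in the original proof and doubles the admissible scan time. It gives uniform stability for every hysteresis ratio $\gamma\in[0,1)$ and an explicit exponential decay rate for $\gamma>0$. An example shows that the state need not converge to zero when $\gamma=0$.
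\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{eflective} Gain Space Search (RGS) \cite{SPK} is an adaptive control law designed for implementation with a memristor and a few operational amplifiers. It monitors a quadratic Lyapunov function $E$. The gain is held fixed while $E$ decays fast enough (Rest Mode), and otherwise it travels between two limits (Scan Mode). The main result of \cite{SPK}, its Theorem~1, gives two conditions for stability of the closed loop: a matrix inequality for the frozen plants, and an upper bound on the time $T$ needed to scan the gain interval.

Two neighbouring lines of work are relevant. \textbf{1)}~Search among controllers. Trying candidates in a prescribed order is classical \cite{FuBarmish}. Hysteresis is used to prevent chattering in \cite{MMG}, Lyapunov functions guide the switching in \cite{AngeliMosca}, and drifting plants with finitely many candidate controllers are treated in \cite{BHMT}. \textbf{2)}~Systems with unstable modes. Stability is derived from a bound on the time spent in such modes in \cite{Zhai}, and from an integral version of that bound in \cite{Liu}. Our last step is of this kind. For RGS, however, the bound is not a hypothesis and must be deduced from the control law. The only earlier argument for RGS that we know is the one in \cite{SPK}.

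\textbf{Why another proof?} The argument of \cite{SPK} divides time into scan-rest cycles. It uses a perturbation lemma for the set of stabilizing gains, a second lemma bounding each scan by $2T$, a lower bound on the length of each rest, and a separate account of the predictable and unpredictable parts of each cycle. These cycles are awkward to work with. A rest can be triggered by a favourable direction of the state at a gain that is not stabilizing, and it may then end early (Section~\ref{sec:examples}).

We divide time into \emph{passes} of the gain from one limit to the other. A pass may contain many rests, but it contains exactly $T$ units of scanning. The intermediate value theorem shows that one of its rests involves a stabilizing gain, and that rest alone compensates for all the scanning in the pass. There is no need to track the set of stabilizing gains or to estimate individual cycles. Since the cost of a pass is $T$ rather than $2T$, the admissible scan time doubles. We retain from \cite{SPK} the elementary bounds \eqref{eq:growth} and \eqref{eq:drift} below, and the idea of integrating a linear decay estimate over a rest.

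Section~\ref{sec:prelim} describes the plant and the control law. Section~\ref{sec:proof} states and proves the theorem. Section~\ref{sec:examples} contains examples, none of which is needed for the proof.

\section{RGS Preliminaries\label{sec:prelim}}

\textit{Notations:} $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. For symmetric matrices, $\lambda_m$ and $\lambda_M$ are the least and greatest eigenvalues, and $\preceq$ is the semidefinite order.

The plant has state $x\in\mathbb{R}^N$, scalar input $u$ and scalar output $y$. The closed loop is
\begin{equation}
\dot x=A(t)x+B(t)u,\quad y=Cx,\quad u=-K(t)y,
\label{eq:plant}
\end{equation}
where $K(t)\in[k_m,k_M]$ and $0<k_m<k_M$.

\textit{Assumptions}:
\begin{enumerate}
\item $\|C\|=1$, and $(A(t),B(t))$ stays in a bounded set $\mathcal L$.
\item $A$ and $B$ are Lipschitz in $t$, with constants $\delta_A$ and $\delta_B$.
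\end{enumerate}
The plants of \cite{SPK} satisfy both. The companion form, the connectedness of $\mathcal L$ and the sign condition on $B$ imposed there will not be used.

Fix $P\succ0$, $s>0$, $T>0$ and $\gamma\in[0,1)$, and put
\[
E=x^TPx,\qquad r=\frac{\dot E}{E},\qquad \alpha=\frac{s}{\lambda_M(P)}.
\]
We take $x(0)\ne0$, since otherwise $x\equiv0$. The RGS law has two modes.
\begin{enumerate}
\item In \emph{Scan Mode}, $K$ moves at speed $(k_M-k_m)/T$. Rest Mode begins as soon as $r\le-\alpha$.
\item In \emph{Rest Mode}, $K$ is constant. Scan Mode begins as soon as $r\ge-\gamma\alpha$.
\end{enumerate}
The direction of travel reverses at $k_m$ and $k_M$ and nowhere else, so it is remembered across rests. These are the rules realized by the circuit in \cite[Sec.~V, Step~6]{SPK}. A switching instant belongs to the new mode. Thus $r>-\alpha$ in Scan Mode and $r\le-\gamma\alpha$ in Rest Mode. Any initial gain, direction and mode consistent with the rules are allowed.

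Solutions exist for all $t\ge0$. Indeed, \eqref{eq:plant} is linear in $x$ with bounded coefficients, so $x$ neither vanishes nor escapes in finite time. The functions $A$, $B$, $K$ and $x/\|x\|$ are bounded and Lipschitz independently of the switching, hence so is $r$. As $r$ must cross a gap of width $(1-\gamma)\alpha$ between switches, these cannot accumulate.

Define
\begin{align*}
Q_{A,B}(k)&=(A-BkC)^TP+P(A-BkC),\\
\lambda_M^{\mathcal L}&=\sup_{(A,B)\in\mathcal L,\ k\in[k_m,k_M]}\lambda_M\bigl(Q_{A,B}(k)\bigr),
\end{align*}
and write $Q(t,k)=Q_{A(t),B(t)}(k)$. Then $\dot E=x^TQ(t,K(t))x$, and $E\ge\lambda_m(P)\|x\|^2$ gives
\begin{equation}
r\le\Lambda:=\frac{\max(\lambda_M^{\mathcal L},0)}{\lambda_m(P)}.
\label{eq:growth}
\end{equation}
With $\delta=\delta_A+k_M\delta_B$, the triangle inequality gives
\begin{equation}
\|Q(t,k)-Q(t',k)\|\le2\lambda_M(P)\,\delta\,|t-t'|
\label{eq:drift}
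\end{equation}
for $k\in[k_m,k_M]$. Call such a gain $k$ \emph{stabilizing at time $t$} if $Q(t,k)\preceq-sI$.

\section{Stability Analysis\label{sec:proof}}

A \emph{departure} is an instant of Scan Mode at which $K\in\{k_m,k_M\}$. A \emph{pass} is the interval between two consecutive departures. During a pass $K$ goes from one limit to the other, so the time spent scanning is exactly $T$. Any interval without a departure in its interior contains at most $T$ units of scanning.

The \emph{dissipation} of a time interval is the integral of $-r$ over the part of it spent in Rest Mode. The integrand is nonnegative.

\begin{lemma}\label{lem:pass}
Under Assumptions 1 and 2, suppose that a stabilizing gain exists at every time. Then the dissipation $D$ of any pass satisfies $4\delta D\ge\alpha^2(1-\gamma^2)$.
\end{lemma}

\textit{Proof:} Let the pass be $[a,b]$. Compare the best gains below and above the current one:
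\begin{align*}
\mu_-(t)&=\min_{k_m\le k\le K(t)}\lambda_M\bigl(Q(t,k)\bigr),\\
\mu_+(t)&=\min_{K(t)\le k\le k_M}\lambda_M\bigl(Q(t,k)\bigr).
\end{align*}
Both functions are continuous, being minima of a continuous function over compact intervals with continuous endpoints. We have $\mu_-\ge\mu_+$ when $K=k_m$, and $\mu_-\le\mu_+$ when $K=k_M$. Hence $\mu_-(c)=\mu_+(c)$ for some $c\in[a,b]$. By hypothesis one of these two numbers is at most $-s$, so both are. Thus $K(c)$ lies between two stabilizing gains. Since $Q$ is affine in $k$,
\begin{equation}
Q(c,K(c))\preceq-sI=-\alpha\lambda_M(P)I\preceq-\alpha P.
\label{eq:hit}
\end{equation}

So $r(c)\le-\alpha$, and the controller is resting at $c$. It is scanning at $b$, so this rest ends at some $d\in(c,b]$, where $r(d)=-\gamma\alpha$. On $[c,d]$ the gain is constant, and \eqref{eq:drift} and \eqref{eq:hit} give
\[
Q(t,K(t))\preceq-\bigl(\alpha-2\delta(t-c)\bigr)\lambda_M(P)I.
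\]
Consequently
\begin{equation}
-r(t)\ge\alpha-2\delta(t-c),\qquad c\le t\le d.
\label{eq:line}
\end{equation}
(Use $P\preceq\lambda_M(P)I$ if the right side is nonnegative, and $-r\ge0$ otherwise.) At $t=d$ this reads $2\delta(d-c)\ge(1-\gamma)\alpha$. Hence $\delta>0$ and $d-c\ge\tau:=(1-\gamma)\alpha/(2\delta)$. Integrating \eqref{eq:line} over $[c,c+\tau]$ gives $D\ge\alpha\tau-\delta\tau^2=\alpha^2(1-\gamma^2)/(4\delta)$. \hfill$\blacksquare$

\begin{theorem}\label{thm:main}
Consider \eqref{eq:plant} with the RGS law, under Assumptions 1 and 2. Suppose that:
\begin{enumerate}
\item \textbf{[C1]} Every $(A,B)\in\mathcal L$ admits a gain $k\in[k_m,k_M]$ with $Q_{A,B}(k)\preceq-sI$.
\item \textbf{[C2]} The scan time satisfies
\[
T<\frac{\lambda_m(P)\,\alpha^2(1-\gamma^2)}{4\delta\max(\lambda_M^{\mathcal L},0)},
\]
with no restriction if the denominator is zero.
\end{enumerate}
Put
\[
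\kappa=\frac{4\delta T}{\alpha^2(1-\gamma^2)},\qquad
\rho=\frac{\gamma\alpha(1-\kappa\Lambda)}{1+\kappa\gamma\alpha}.
\]
Then, for all $t\ge t_0\ge0$,
\begin{equation}
E(t)\le E(t_0)\exp\bigl(2\Lambda T-\rho\,(t-t_0-2T)\bigr).
\label{eq:main}
\end{equation}
In particular, $x=0$ is uniformly stable for every $\gamma\in[0,1)$, and it is globally uniformly exponentially stable if $\gamma>0$.
\end{theorem}

\textit{Proof:} Let $S$ be the time spent scanning in $[t_0,t]$, and let $D$ be the dissipation of that interval. The departures cut it into passes and at most two end pieces. By Lemma~\ref{lem:pass}, the scan time $T$ of each pass is at most $\kappa$ times its dissipation. Each end piece has scan time at most $T$. Therefore
\begin{equation}
S\le2T+\kappa D.
\label{eq:budget}
\end{equation}
Integrating $r$ and using \eqref{eq:growth},
\begin{equation}
\ln\frac{E(t)}{E(t_0)}\le\Lambda S-D\le2\Lambda T-(1-\kappa\Lambda)D,
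\label{eq:log}
\end{equation}
and \textbf{[C2]} says exactly that $1-\kappa\Lambda>0$. Finally, $-r\ge\gamma\alpha$ in Rest Mode, so $D\ge\gamma\alpha(t-t_0-S)$. With \eqref{eq:budget} this becomes
\[
(1+\kappa\gamma\alpha)D\ge\gamma\alpha(t-t_0-2T).
\]
Substitution in \eqref{eq:log} proves \eqref{eq:main}. The stability statements follow from $\lambda_m(P)\|x\|^2\le E\le\lambda_M(P)\|x\|^2$, because $\rho=0$ for $\gamma=0$ and $\rho>0$ for $\gamma>0$. \hfill$\blacksquare$

\textit{Remark 1:} Theorem~1 of \cite{SPK} has the same condition \textbf{[C1]}, and has $8$ in place of $4$ in \textbf{[C2]}. It therefore follows from Theorem~\ref{thm:main}. The proof in \cite{SPK} also asserts that $x(t)\to0$. For $\gamma>0$ this is contained in \eqref{eq:main}. For $\gamma=0$ it is false in general, by Example~2.

\textit{Remark 2 (Time Invariant Plants):} If $\delta=0$, then $\kappa=0$ and every $T>0$ is admissible. By \eqref{eq:budget}, the controller scans for at most $2T$ in total, however often it stops.

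\textit{Remark 3 (Equality at the Thresholds):} The verbal description of RGS in \cite{SPK} uses strict inequalities. Its proof and its circuit both start a rest at $r=-\alpha$, as we do. Strictness at the upper threshold changes nothing above, since a rest still ends with $r=-\gamma\alpha$. Strictness at the lower threshold is harmless if \textbf{[C1]} holds with some $s'>s$, since the proof of Lemma~\ref{lem:pass} then gives $r(c)<-\alpha$.

Without that margin, equality must trigger a rest. Take $N=1$, $A=3$, $B=C=P=1$, $[k_m,k_M]=[1,4]$ and $s=2$. Then $r=2(3-K)$ is never below $-\alpha=-2$. A strict trigger would scan forever, $r$ would have mean value $1$, and $E$ would diverge.

\section{Examples\label{sec:examples}}

\textit{Example 1 (Why Passes Are Used):} Let $s=2$, $[k_m,k_M]=[1,4]$, $C=\begin{bmatrix}1&0\end{bmatrix}$ and
\[
A=\begin{bmatrix}0&1\\a_1(t)&-1\end{bmatrix},\quad
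B=\begin{bmatrix}0\\1\end{bmatrix},\quad
P=\begin{bmatrix}3&1\\1&2\end{bmatrix},
\]
with $0\le a_1(t)\le3$. Here $\alpha<1$ and
\[
Q(t,k)=-2I+\bigl(a_1(t)+1-k\bigr)\begin{bmatrix}2&2\\2&0\end{bmatrix}.
\]
The last matrix is indefinite, so $a_1(t)+1$ is the only stabilizing gain. If $a_1$ is strictly monotone, the stabilizing sets at distinct times are disjoint. Thus \textbf{[C1]} does not give the overlap at nearby times used in \cite[Lemma~1]{SPK}.

Now take $a_1\equiv3$, $K(0)=1$ and $x(0)=(1,-1)^T$. Then $r(0)=-10/3$, so the controller starts in Rest Mode. The closed loop matrix has eigenvalues $1$ and $-2$, and $x(0)$ is not on the stable line spanned by $(1,-2)^T$. The rest must therefore end in finite time. Yet $\delta$ may be taken arbitrarily small here, so the bound $(1-\gamma)\alpha/(2\delta)$ claimed for every rest in \cite[eq.~(26)]{SPK} fails. Lemma~\ref{lem:pass} needs that bound for only one rest in each pass.

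\textit{Example 2 (No Convergence for $\gamma=0$):} Let $N=1$, $B=C=P=s=1$, $A(t)=1-e^{-t}$, $\mathcal L=[0,1]\times\{1\}$ and $[k_m,k_M]=[\frac12,2]$. The gain $2$ satisfies \textbf{[C1]}, and $\alpha=\delta=\Lambda=1$. With $\gamma=0$, any $T<1/8$ meets the scan time condition of \cite{SPK}. Start from $K(0)=1$. Then $r(0)=-2$ triggers a rest, during which $r(t)=-2e^{-t}<0$. This rest never ends, and $x(t)\to x(0)/e\ne0$.

\textit{Example 3 (Electrostatic Actuator):} For the linearized actuator in \cite[Sec.~V]{SPK}, the reported constants are $\lambda_m(P)=0.083$, $\alpha=0.917$, $\lambda_M^{\mathcal L}=29.1$, $\delta=1351$ and $\gamma=0.5$. With these values, \textbf{[C2]} raises the limit on $T$ from about $1.66\times10^{-7}$\,s to about $3.33\times10^{-7}$\,s. For the design value $T=10^{-7}$\,s, inequality \eqref{eq:main} gives $E(t)\le1.0001\,E(0)\,e^{-0.32t}$.

\section{Discussion}

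The stability of RGS comes down to inequality \eqref{eq:budget}: beyond an allowance of $2T$, the time spent scanning is at most proportional to the dissipation. We do not claim that the constant $4$ in \textbf{[C2]} is optimal. The proof uses the fact that the gain is a scalar, because a path across an interval cannot go around the stabilizing gains. A search over several gains would need a replacement for this step.

\end{document}
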